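# CHANGE POINT SELECTION VIA MINIBATCH NOISE IN HARD-ASSIGNMENT VARIATIONAL EM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deciding how many regime shifts a time series contains usually requires a penalty or a threshold. A tempting alternative is to fit too many change points by variational EM and wait for the surplus to disappear. We prove that subsampling, normally a device for saving computation, can make this work. We study a hard-assignment, coordinate-wise variant of the algorithm for the Time-Varying Hidden Markov Model, run for one epoch on disjoint minibatches. It has no penalty, threshold or sparsity prior, and it deletes a regime only when that regime is empty. We assume mean shifts of comparable and bounded size, in i.i.d. noise with a positive density, an exponential moment and a known variance bound. From a sufficiently fine initial segmentation of $N$ observations, the algorithm finds the exact number of change points with high probability, in linear time, once the signal-to-noise ratio exceeds a power of $\log N$. There may be as many as $N/\mathrm{polylog}\,N$ changes. The proof rests on a contraction inequality for the product of adjacent regime lengths. For scalar Gaussian noise, the full-batch iteration can keep spurious change points forever, and the minibatch iteration without its variational variance term can need polynomially many steps.

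## 1 INTRODUCTION

A basic task in time series analysis is to divide a sequence into regimes within which its distribution is stable. In offline Change Point Detection (CPD), the number of regimes is usually unknown, and an extra change point always improves the fit. Every method therefore needs some way of discarding change points.

The literature offers several. Yao (1988) and Killick et al. (2012) penalize the number of changes, Fryzlewicz (2014) thresholds local statistics, and Chib (1998) compares marginal likelihoods of Hidden Markov Models. Calibrated penalties attain the optimal detection rate (Wang et al., 2020; Verzelen et al., 2023). Cross-validation avoids the penalty (Zou et al., 2020; Pein & Shah, 2021), although the consistency theorem of Pein and Shah allows only $o(\log\log N)$ changes. Berlind et al. (2025) fit multiple changes variationally and prove localization rates for their single-change models.

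Another tradition expects the fitting algorithm to discard the surplus by itself. Such pruning has been reported for stochastic EM (Celeux & Diebolt, 1985) and for variational Bayes (MacKay, 2001; Corduneanu & Bishop, 2001). Zhou et al. (2025) prove that population gradient EM recovers well-separated Gaussian mixtures from overfitted models. Chen et al. (2023) show that gradient noise can attract neural networks to simpler subnetworks, which is the closest precedent for the mechanism studied here.

The Time-Varying Hidden Markov Model paper (TV-HMM) brings this idea to CPD. It starts with too many equally spaced change points, runs variational EM on chronological subsamples, and observes that redundant regimes shrink to length zero. However, its analysis concerns location marginals formed from the initial parameters and does not follow the subsampled iteration. Whether such an iteration can select the model, and why it should, is left open. Our contributions are as follows:

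1) We prove that one epoch of a hard-assignment, coordinate-wise variant selects the correct number of mean shifts and localizes them, under assumptions A1–A3 below. The required signal strength is within a polylogarithmic factor of optimal, and the number of changes may grow almost linearly (**Theorem** 1).

2) We identify the mechanism. On homogeneous Gaussian data, one update multiplies the expected product of two adjacent regime lengths by at most $0.9$, for all lengths and in every dimension (**Theorem** 2).

3) For scalar Gaussian noise, we show that fast pruning is lost if either the fresh minibatches or the variational variance term is removed (**Theorem** 3).

4) On data without change points, we show that the exponential moment can be replaced by a fourth moment (**Theorem** 4).

## 2 OVERFITTED LOCATION MODEL AND MINIBATCH INFERENCE

We observe $y_1,\dots,y_N\in\mathbb R^D$, whose mean changes after the unknown times $0<\tau_1<\dots<\tau_K<N$. The goal is to recover $K$ and these times.

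### 2.1 Overfitted Location Model: The Mean Shift Case

The working model has $\tilde K$ ordered locations, called *boundaries*, with a uniform prior that allows ties. They cut the sequence into *segments*. Segment $k$ has likelihood $\mathcal N(u_k,\sigma^2\mathbf I)$ and a flat prior on $u_k$.

We keep point estimates of the boundaries and variational distributions for the means, as in the maximization-expectation scheme of Kurihara & Welling (2009). A segment with $\ell_k$ points and sample mean $\theta_k$ has $Q(u_k)=\mathcal N(\theta_k,\sigma^2\mathbf I/\ell_k)$. Up to constants, its expected negative log-likelihood at $y$ is

$$g_k(y)=\mathrm E_Q\|y-u_k\|^2=\|y-\theta_k\|^2+D\sigma^2/\ell_k. \tag{1}$$

We call $D\sigma^2/\ell_k$ the *variance term*. It is infinite for an empty segment, which therefore never receives data again.

### 2.2 Inference via Minibatch Variational EM

For $R$ iterations, divide the sequence into $S=\lfloor N/(2R)\rfloor$ *cells* of $2R$ consecutive observations, dropping the remainder. Minibatch $j$ consists of the $j$-th observation of each cell. Boundaries lie in $\{1,\dots,S-1\}$, lengths are counted in cells, and the endpoints $0$ and $S$ are fixed. The *window* of a boundary is the union of its two adjacent segments.

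---

**Algorithm 1** Minibatch variational EM with hard assignments

**Input:** Observations; scale $\sigma$; number of iterations $R$; $\tilde K\ge1$ initial boundaries.

1: **for** $r=1,\dots,R$ **do**

2: Let $X$ and $Y$ be minibatches $2r-1$ and $2r$.

3: **Parameter step:** compute $g_k$ for every segment from $X$, using **Equation** 1.

4: Toss a fair coin to select the odd-numbered or the even-numbered boundaries.

5: **Location step:** move each selected boundary, with neighbours $b_-<b_+$, to
$$\arg\min_{b_-\le t\le b_+}\ \sum_{b_-<i\le t}g_{\rm left}(Y_i)+\sum_{t<i\le b_+}g_{\rm right}(Y_i).$$

6: Delete every selected boundary that has landed on $b_-$ or $b_+$.

7: **end for**

**Output:** The times $\hat\tau_1<\dots<\hat\tau_{\hat K}$, obtained by multiplying the remaining boundaries by $2R$.

---

The total cost is $\mathcal O(ND)$. The procedure differs from that of TV-HMM in three ways besides the mean shift likelihood. Locations are updated coordinate-wise by maximization, as in the repartition step of Bai (1997), instead of by joint message passing. Transition matrices are not learned. Each step uses new data, as in sample-splitting EM (Balakrishnan et al., 2017), through a many-fold version of the order-preserving split of Zou et al. (2020).

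### 2.3 Theoretical Analysis

Let $R\ge3$ and $L=\log(\tilde KR)$. We use the following assumptions, in which $C_0$ is the constant of **Theorem** 1.

**A1**: $y_t=\mu_t+\sigma\varepsilon_t$. The $\varepsilon_t$ are i.i.d. with mean zero, covariance $\Sigma\preceq\mathbf I$, a positive density on $\mathbb R^D$, and $\mathrm Ee^{\lambda\|\varepsilon_t\|}<\infty$ for some $\lambda>0$.

**A2**: Every true regime has at least $\Delta$ observations. Every jump of $\mu_t$ has norm in $[\kappa,B\kappa]$, where $0<\kappa\le\sigma$ and $B\ge1$.

**A3**: Every $\tau_k$ is within $\Delta/(C_0L)$ observations of an initial boundary.

**Theorem 1** (Selection Consistency). *There is a constant $C_0$, depending only on $D$, $B$ and the law of $\varepsilon_t$, with the following property. Suppose that A1–A3 hold and*

$$R\ge C_0L^5\log^2N,\qquad \kappa^2\Delta\ge C_0\sigma^2R^2L^2 .$$

*Then, with probability at least $1-1/(\tilde KR)$, Algorithm 1 gives*

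$$\hat K=K,\qquad \max_k|\hat\tau_k-\tau_k|\le C_0\sigma^2RL/\kappa^2 .$$

**Remark**. With the finest start $\tilde K=S-1$, A3 is automatic. One may then take $R\asymp\log^7N$, and $\kappa^2\Delta/\sigma^2\gtrsim\log^{16}N$ suffices. Thus $K$ can be as large as $N/\mathrm{polylog}\,N$. If polylogarithmically many initial boundaries satisfy A3, these orders improve to $(\log N)^{2+o(1)}$ and $(\log N)^{4+o(1)}$. The optimal worst-case signal strength has order $\log N$ (Wang et al., 2020), which we do not reach.

## 3 IN-DEPTH ANALYSIS OF THE PRUNING MECHANISM

### 3.1 Contraction of Adjacent Regimes

A boundary at a true change returns to nearly the same place on every minibatch. A redundant boundary fits different noise each time, so it wanders. The next result shows that this wandering has a direction.

**Theorem 2** (Contraction). *Let $\varepsilon_t\sim\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq\mathbf I$, and let the mean be constant on the window of a boundary. If one update changes the adjacent lengths from $(\ell_1,\ell_2)$ to $(\ell_1',\ell_2')$, then*

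$$\mathrm E[\ell_1'\ell_2']\le0.9\,\ell_1\ell_2 .$$

The product thus decays like heterozygosity under genetic drift. By Jensen's inequality, each such update lowers $\sum_k\log(1+\ell_k)$ by a constant in expectation. The iteration descends a BIC-like complexity that appears nowhere in its update rule.

### 3.2 Necessity of the Two Ingredients

The *full-batch iteration* is Algorithm 1 with $S=N$ and $X=Y=(y_1,\dots,y_N)$ at every step, run indefinitely.

**Theorem 3** (Separation). *Let the $y_t$ be i.i.d. $\mathcal N(0,1)$, with $D=\sigma=1$. There are absolute constants $c,C,\alpha>0$ such that:*

- *(a) From the finest start, the full-batch iteration keeps at least $cN$ boundaries forever, with probability tending to one. From a single boundary at $\lfloor N/2\rfloor$, it keeps that boundary forever with probability at least $c$, for large $N$.*
- *(b) If the variance term is dropped, Algorithm 1 deletes a single boundary started at $\lfloor S/2\rfloor$ with probability at most $CRS^{-\alpha}$.*

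## 4 EXTENSION TO HEAVY-TAILED NOISE

If $\mathrm P(\|\varepsilon_t\|>z)\asymp z^{-q}$, penalized least squares needs a penalty of order at least $N^{2/q}$ to avoid isolating the largest outlier. Algorithm 1 needs no adjustment to remove false change points from homogeneous data.

**Theorem 4** (Pruning under Four Moments). *Let $K=0$, and assume A1 with the exponential moment replaced by $\mathrm E\|\varepsilon_t\|^4<\infty$. For every initial segmentation,*

$$\mathrm P(\hat K>0)\le C\tilde K\log N\,\exp(-cR/\log N),$$

*where $c,C>0$ depend only on the noise law.*

## 5 CONCLUSION

We have shown that minibatch noise and the variational variance term together select the number of mean shifts in one pass, without a penalty. The results concern hard, coordinate-wise location updates on disjoint minibatches. They do not cover the joint soft updates and learned transition matrices of TV-HMM, or changes in variance. These cases, and the optimal logarithmic exponent, remain open.

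## A PRELIMINARY

Rescale so that $\sigma=1$. The positive constants $c,C$ may change between lines and depend only on $D$, $B$ and the noise law. One-step statements are conditional on the current boundaries, which are independent of the next two minibatches. Ties in the location step have probability zero.

### A.1 One Update as a Random Walk

Number the cells of a window $1,\dots,n$, starting at the outer end of its shorter segment, whose length is $\ell\le n/2$. Let $\theta_1,\theta_2$ be the segment means in $X$, and put $\delta=\theta_1-\theta_2$ and $v=\delta/\|\delta\|$. Fix any reference vector $\mu$. Dividing $g_2-g_1$ by $2\|\delta\|$ shows that the new length $J$ of the first segment maximizes

$$F(t)=\sum_{i\le t}v^\top(Y_i-\mu)-at,\qquad0\le t\le n,$$

where

$$a=v^\top(\theta_2-\mu)+\frac{\|\delta\|}2+\frac D{2\|\delta\|}\Big(\frac1\ell-\frac1{n-\ell}\Big). \tag{2}$$

Write $P=\ell(n-\ell)$ and $P'=J(n-J)$.

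### A.2 Random Walk Facts

**F1** (Sparre Andersen; see Feller, 1971, XII.7–8). Let $F$ have i.i.d. continuous increments, and set $q_i=\mathrm P(F(i)>0)$. Let $p_j^+$ and $p_j^-$ be the probabilities that $F(1),\dots,F(j)$ are all positive and all negative. Then $\mathrm P(J=j)=p_j^+p_{n-j}^-$, and

$$\sum_{j\ge0}p_j^+z^j=\exp\sum_{i\ge1}\frac{q_iz^i}i,\qquad\sum_{j\ge0}p_j^-z^j=\exp\sum_{i\ge1}\frac{(1-q_i)z^i}i .$$

Applying $z\,d/dz$ to both series and multiplying them gives

$$\mathrm E[J(n-J)]=\sum_{i,j\ge1,\ i+j\le n}q_i(1-q_j). \tag{3}$$

Below, $\xi_t$ is the sum of the first $t$ noise vectors, and the bounds are uniform over unit vectors $v$.

**F2**. For each $z>0$, $\inf_{j\ge1,\,v}\mathrm P(v^\top\xi_j\le-z\sqrt j)>0$. For large $j$ this follows from the Berry–Esseen theorem. For the remaining $j$ it follows from positivity of the density and compactness of the sphere.

**F3**. For $0<b\le1$ and $z>0$,

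$$\mathrm P\Big(\sup_t(v^\top\xi_t-bt)\ge z\Big)\le e^{-cbz},\qquad\mathrm P\big(\exists t\ge t_0:\|\xi_t\|\ge bt\big)\le Ce^{-cb^2t_0}.$$

The first bound holds because $\exp\{cb(v^\top\xi_t-bt)\}$ is a supermartingale for small $c$, by the exponential moment. The second follows by applying the first to each signed coordinate, with drift $b/(2\sqrt D)$ and level $bt_0/(2\sqrt D)$.

**Lemma 1.** *If $\|\mathrm E\theta_2-\mu\|\le\ell^{-1/2}$, then $\mathrm P(a\ge\ell^{-1/2})\ge c$, whatever the means in the first segment.*

**Proof:** By (2), $a\ge\frac12\|\theta_1-\mu\|-\frac32\|\theta_2-\mu\|$. Chebyshev's inequality gives $\sqrt\ell\|\theta_2-\mu\|\le1+2\sqrt D$ with probability at least $3/4$. Independently, F2 applied along the bias of $\theta_1$ gives $\sqrt\ell\|\theta_1-\mu\|\ge5+6\sqrt D$ with probability at least $c$. $\square$

## B NORMAL MEAN MODEL: PROOF OF THEOREM 2

Let $\mu$ be the common mean, $x=\ell/n$, and $\bar\theta=\theta_2+x\delta$. The pooled mean $\bar\theta$ is independent of $\delta$, and (2) becomes

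$$a=v^\top(\bar\theta-\mu)+\frac{1-2x}2\Big(\|\delta\|+\frac D{nx(1-x)\|\delta\|}\Big).$$

Condition on $\delta$ and let $s_v^2=v^\top\Sigma v\le1$. Then $a\sqrt n/s_v=Z+\beta$, where $Z$ is standard normal and $\beta$ is fixed. The arithmetic-geometric mean inequality gives $\beta\ge(1-2x)/\sqrt{x(1-x)}$, so $1/(4+\beta^2)\le x(1-x)$. With $H=\mathrm E[P'\mid\delta]/n^2$, it suffices to show that $(4+\beta^2)H\le0.9$.

Given $X$, the numbers $q_i=\Phi(-a\sqrt i/s_v)$ all lie on one side of $1/2$. Symmetrizing (3) gives

$$\mathrm E[P'\mid X]=\sum_{i+j\le n}\Big[\tfrac14-(q_i-\tfrac12)(q_j-\tfrac12)\Big]\le\frac{n^2}8 .$$

Hence $H\le1/8$, which settles the case $\beta^2\le3$.

Equation (3) is also at most $\sum_i(n-i)q_i$, and $\mathrm E[q_i\mid\delta]=\Phi\big(-\beta\sqrt{s/(1+s)}\big)$ with $s=i/n$. Bound the sum by an integral and substitute $r=s/(1+s)$:

$$H\le\int_0^1(1-s)\,\Phi\Big(-\beta\sqrt{\tfrac s{1+s}}\Big)ds=\int_0^{1/2}\frac{1-2r}{(1-r)^3}\,\Phi(-\beta\sqrt r)\,dr .$$

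The weight $(1-2r)/(1-r)^3$ has maximum $32/27$ and integral $1/2$. Since $\Phi(-\beta\sqrt r)=\frac12\mathrm P(Z^2/\beta^2>r)$,

$$H\le\mathrm E\min\Big\{\frac{16Z^2}{27\beta^2},\frac14\Big\}.$$

For $\beta^2\ge9$ this gives $(4+\beta^2)H\le\frac{13}9\cdot\frac{16}{27}<0.86$.

For $3\le\beta^2\le9$, split at $Z^2=2$. We have $\mathrm E[Z^2;Z^2\le2]<0.428$ and $\mathrm P(Z^2>2)<0.16$, so $H\le0.254/\beta^2+0.04$. The product of this bound with $4+\beta^2$ is convex in $\beta^2$ and is below $0.89$ at both endpoints. $\square$

## C PROOF OF THEOREM 1

We extend the contraction to nearly homogeneous windows and show that true changes are retained. A potential function then controls the windows next to true changes, where contraction can fail.

### C.1 Nearly Homogeneous Windows

Fix $\eta\le1/50$. For a given minibatch, let $M(t)$ be the sum, over the first $t$ cells of the window, of the true mean minus $\mu$. A window is

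- *flat* if, for some $\mu$, $\|M(t)\|\le\eta(\ell+t)/\sqrt\ell$ for all $t$ and all minibatches;
- *clean* if the same holds with the bound $\eta t/\sqrt\ell$.

In a flat window, $\|\mathrm E\theta_2-\mu\|\le5\eta/\sqrt\ell$. Lemmas 1, 2 and 3(a) need only four moments.

**Lemma 2.** *Every flat window has $\mathrm EJ\le C\ell$. There exist $\eta$ and $\ell_0$ such that every flat window with $\ell\ge\ell_0$ has $\mathrm EP'\le0.95P$.*

**Proof:** We first show that

$$\mathrm P(J>z\ell)\le Cz^{-2}. \tag{4}$$

We may assume $z\ge10$ and $n>z\ell$. Then (2) gives $a\ge0.9/\sqrt\ell-\|\theta_2-\mu\|$. By the fourth moment bound, $a\ge0.7/\sqrt\ell$ except with probability $C\ell^2/n^2\le Cz^{-2}$. In that case, $F(t)\ge0$ at some $t>z\ell$ requires $\|\xi_t\|/t\ge0.6/\sqrt\ell$. Doob's inequality for the reverse martingale $\xi_t/t$, with fourth moments, bounds this probability by $Cz^{-2}$. This proves (4) and the first claim.

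If the second claim fails, it fails along a sequence of windows with $\eta\to0$, $\ell\to\infty$ and $n/\ell\to T\in[2,\infty]$. The vectors $\sqrt\ell(\theta_1-\mu)$ and $\sqrt\ell(\theta_2-\mu)$ converge to independent centered Gaussians with covariances $\Sigma$ and $\Sigma/(T-1)$. Thus $(v,a\sqrt\ell)$ converges in law.

By Donsker's theorem, $F(\ell\,\cdot)/\sqrt\ell$ converges locally uniformly to a Brownian motion on $[0,T]$ with random positive variance and random drift. The drift is negative if $T=\infty$, so in all cases the limit has a unique maximizer. By (4) and the argmax theorem (van der Vaart & Wellner, 1996, Theorem 3.2.2), $J/\ell$ converges in law to this maximizer.

Since $P'/P\le2J/\ell$, (4) also gives convergence of $\mathrm EP'/P$. The limit depends only on $\Sigma$ and $T$. It is therefore the limit for homogeneous Gaussian data, which is at most $0.9$ by Theorem 2. This is a contradiction. $\square$

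Fix these values of $\eta$ and $\ell_0$.

**Lemma 3.** *(a) A flat window with $\ell<\ell_0$ has $\mathrm P(J=0)\ge c$. (b) A clean window has $\mathrm P(J<j)\ge c\sqrt{j/\ell}$ for every integer $1\le j\le\ell$.*

**Proof:** By Lemma 1, we may condition on an $X$ with $a\ge\ell^{-1/2}$.

(a) Here $F(t)\le v^\top\xi_t+\eta\sqrt{\ell_0}-t/(2\sqrt{\ell_0})$. A walk with drift $-b$ and variance at most one has expected maximum at most $1/(2b)$ (Kingman, 1962). So, with probability at least $1/2$, the bounding walk never rises $2\sqrt{\ell_0}$ above its value at time one. Independently, $v^\top\xi_1\le-3\sqrt{\ell_0}$ with probability at least $c$. Together these force $J=0$.

(b) Here $F(t)\le v^\top\xi_t-t/(2\sqrt\ell)$. By F2, $v^\top\xi_j\le-\sqrt j$ with probability at least $c$. By F3, the subsequent walk stays less than $\sqrt j$ above its value at time $j$ with probability at least $1-e^{-c\sqrt{j/\ell}}$. Then $F(t)<0$ for all $t\ge j$. $\square$

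### C.2 Retention of True Change Points

Let $c_k$ be the cell containing $\tau_k$, with $c_0=0$ and $c_{K+1}=S$. In each minibatch, the $k$-th change occurs after cell $c_k-1$ or after cell $c_k$. Put $G=\min_k(c_{k+1}-c_k)\ge\Delta/(4R)$.

For $1\le k\le K$, let $b_k$ be the boundary nearest to $c_k$, taking the left one in a tie, and let $d_k=|b_k-c_k|$. Define the scales

$$w=\frac{C_1L}{\kappa^2},\qquad W=\Big(\frac{4B\kappa w}\eta\Big)^2,\qquad w_0=\Big(\frac\eta{3B\kappa}\Big)^2,\qquad w_*=\frac{\eta G}{4B\kappa\sqrt W}-1,$$

where $C_1$ is fixed in Lemma 4. Note that $\kappa^2W\asymp L^2$ and $W\ge Lw$. The constant $C_0$ is chosen last. By taking it large we may assume that $L$ and $N$ are large, and that

$$\max_kd_k^{\rm initial}+Rw+W\le w_*\le G/L. \tag{5}$$

A state is *admissible* if every $d_k\le w_*$. In such a state the $b_k$ are distinct. If there are $m$ boundaries, we call the other $m-K$ *free*. The boundary $b_k$ is always an endpoint of the segment containing $c_k$. Hence a window in an admissible state contains at most three of the cells $c_k$, and it is clean whenever $\ell\le w_0$.

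**Lemma 4.** *In an admissible state, suppose that both segments adjacent to $b_k$ have length at least $w$. If $b_k$ is updated, it lands within $w$ of $c_k$ with probability at least $1-e^{-10L}$.*

**Proof:** Let $\mu,\mu'$ be the means before and after the change, and put $\kappa_k=\|\mu'-\mu\|$. Suppose $b_k\le c_k$. The other case is symmetric, up to the single cell $c_k$.

Since $b_k$ is nearest, at least half of the right segment lies beyond $c_k$. Each end of the window contains at most $w_*+1$ cells of other regimes, and these are at distance at least $G$ from $c_k$. Therefore, for some $\rho\in[1/2,1]$, the expected segment means are within $CB\kappa(w_*/G+1/w)\le\kappa/200$ of $\mu$ and $\mu+\rho(\mu'-\mu)$.

Consider the noise averages over the two segments in $X$, and over all intervals in $Y$ that start or end at the change and have length at least $w-1$. By F3, they all have norm at most $\kappa/200$, except with probability $Ce^{-c\kappa^2w}$. This is at most $e^{-10L}$ for large $C_1$.

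The variance terms are at most $D/w\le\kappa^2/100$. On the above event, the affine function $g=g_{\rm right}-g_{\rm left}$ thus satisfies

$$g(\mu)\ge\kappa_k^2/5,\qquad g(\mu')\le-\kappa_k^2/5,\qquad\|\nabla g\|\le3\kappa_k .$$

Moving the boundary $t\ge w-1$ cells away from the change in $Y$ increases the loss by at least

$$t\kappa_k^2/5-3t\kappa_k\kappa/200-3B\kappa\kappa_k(w_*+1)\mathbf 1\{t\ge G-1\}>0.\qquad\square$$

Call an iteration *regular* if this conclusion holds for every $k$ to which the lemma applies. From an admissible state, this has probability at least $1-e^{-9L}$, because $K\le\tilde K\le e^L$.

A regular iteration increases each $d_k$ by at most $w$. Indeed, if $b_k$ is updated and the lemma does not apply, then $b_k$ has a neighbour within distance $w$, and that neighbour stays in place. By (5), the state remains admissible as long as the iterations are regular.

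### C.3 A Potential for Segment Lengths

Let $\Lambda=C_2L^4$, where $C_2\ge1$ is chosen below. The constants $c,C$ will not depend on $C_2$. Put $A=\Lambda\log N$, $w_1=w_0/\Lambda$ and $w_2=w_1/N^2$. Define

$$f(\ell)=\log(1+\ell)+A\int_{w_2}^{w_1}\frac\ell{\ell+s}\,\frac{ds}s=\log(1+\ell)+A\big(2\log N-\psi(\ell)\big),\qquad\psi(\ell)=\log\frac{\ell+w_1}{\ell+w_2}.$$

Then $f(0)=0$ and $0\le f\le3A\log N$ on $[0,S]$. For $\ell\ge1$,

$$0\le\psi(\ell)\le\min\{w_1/\ell,\log N\},\qquad0\le f'(\ell)\le(1+Aw_1/\ell)/\ell. \tag{6}$$

Also $Aw_1=w_0\log N\le G$. For a boundary $b$, let

$$\gamma_b=\mathrm E[f(J)+f(n-J)]-f(\ell)-f(n-\ell).$$

**Lemma 5.**

- *(a) If the window is flat, then $\gamma_b\le-c(1+A\min\{1,w_1/\ell\})$.*
- *(b) If it is clean and $\ell\le W$, then $\gamma_b\le-c\sqrt{C_2}\,L\log N$.*
- *(c) In an admissible state, every boundary has $\gamma_b\le4\log N$.*

**Proof:** (a) Suppose $\ell\ge\ell_0$. Both of the expressions

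$$\log(1+\ell)+\log(1+n-\ell)=\log(1+n+P),\qquad\frac\ell{\ell+s}+\frac{n-\ell}{n-\ell+s}=2-\frac{s(n+2s)}{P+sn+s^2}$$

are increasing and concave in $P$. By Lemma 2 and Jensen's inequality, both decrease in expectation. The first decreases by at least $0.05P/(1+n+P)\ge1/80$. For $s\le\ell$ we have $P+sn+s^2\le4P$, so the second decreases by at least $s/(320\ell)$. Integrating over $w_2\le s\le\min\{\ell,w_1\}$ proves the claim.

Suppose $\ell<\ell_0$. The increase of $f(\ell)+f(n-\ell)$ is always at most $(1+A)\log_+(P'/P)$, which has mean at most $CA$ by Lemma 2. When $J=0$, this sum instead decreases by at least

$$A[\psi(0)-\psi(\ell)+\psi(n)-\psi(n-\ell)]\ge A\log(N/2).$$

Lemma 3(a) gives $\gamma_b\le A(C-c\log N)$, which suffices for large $N$.

(b) We have $A\sqrt{w_1/W}\asymp\sqrt{C_2}\,L\log N$. If $\ell\le C'w_1$, for a large constant $C'$, the claim follows from (a). Otherwise apply Lemma 3(b) with $j=\lceil w_1\rceil$. On the event $J<j$ we have $\psi(J)\ge1/2$. The logarithmic part of $\gamma_b$ is at most $C$, so

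$$\gamma_b\le C+A\big(2w_1/\ell-c\sqrt{w_1/\ell}\big)\le-c'A\sqrt{w_1/W}.$$

(c) If $\ell\le w_0$, the window is clean and (a) applies. Otherwise (6) gives $\gamma_b\le2\log N+2Aw_1/w_0=4\log N$. $\square$

### C.4 Short Segments near a True Change

In an admissible state, call change $k$

- *crowded* if a segment adjacent to $b_k$ is shorter than $W$;
- *displaced* if it is not crowded and $d_k>w$;
- *anchored* otherwise.

Separately, call $k$ *open* if some segment shorter than $W$ lies within $2w_*$ of $c_k$ and does not contain $c_k$. Let $\nu^{\rm cr}$ and $\nu^{\rm di}$ count the crowded and displaced changes. Let $\nu^{\rm cl}$ count the free boundaries whose window is clean with $\ell\le W$.

**Lemma 6.** *In an admissible state, at most $\nu^{\rm cl}$ changes are open. If $k$ is crowded but not open, then with probability at least $c/L$ the next iteration makes $k$ open or deletes a boundary within $W$ of $c_k$.*

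**Proof:** Suppose a segment $I$ makes $k$ open. Its endpoint farther from $c_k$ is free, and the window of that endpoint does not contain $c_k$. Either this window is homogeneous, or it contains the next change at its far end. In the latter case, $I$ is the shorter segment, $M(t)=0$ for $t\le G/2$, and

$$\|M(t)\|\le B\kappa(w_*+1)=\eta G/(4\sqrt W). \tag{7}$$

In both cases the window is clean with $\ell\le W$. Different changes give different boundaries, which proves the first claim.

Now let $k$ be crowded but not open. Then $c_k$ lies in a segment $I$ of length $\ell<W$, and both neighbouring segments have length at least $W$. Choose the endpoint of $I$ in whose window $c_k$ has number $h\ge\ell/2$. It is updated with probability $1/2$.

Let $\mu$ be the mean of the regime following cell $h$. The far end of the window contributes at most the amount in (7). Lemma 1 therefore applies, and $a\ge\ell^{-1/2}$ with probability at least $c$. Put $j=\min\{h,\lceil\kappa^{-2}\rceil\}$, so that $B\kappa j\le2B\sqrt j$. On this event,

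$$F(h)-F(h-j)\le v^\top(\xi_h-\xi_{h-j})+2B\sqrt j,$$

$$F(t)-F(h)\le v^\top(\xi_t-\xi_h)-\frac{t-h}{2\sqrt\ell}\qquad(t\ge h).$$

By F2, the first bound is at most $-\sqrt j$ with probability at least $c$. Independently, by F3, the second stays below $\sqrt j$ with probability at least $c\sqrt{j/\ell}\ge c/L$. Then $J<h$. If $J=0$, the boundary is deleted. Otherwise the new first segment makes $k$ open. $\square$

### C.5 The Drift Inequality

Call a segment *settled* if its endpoints are within $w_*$ of $c_k$ and $c_{k+1}$ respectively, for some $0\le k\le K$. Give it the effective length $\tilde\ell=c_{k+1}-c_k$. For other segments let $\tilde\ell$ be the actual length. By (5) and (6), this replacement changes each value of $f$ by at most $C/L$.

With a constant $C_3$ chosen below, define

$$V=\sum_{\rm segments}f(\tilde\ell)-\sum_{k=0}^Kf(c_{k+1}-c_k)+C_3\log N\cdot\#\{k:d_k>w\},$$

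$$\nu=m-K+\#\{k:d_k>w\}.$$

In an admissible state, every unsettled segment has a free endpoint. So there are at most $2(m-K)$ unsettled segments, and at most that many true regimes lack a settled segment. Hence

$$-CA\log N\,(m-K)\le V\le CA\log N\,\nu. \tag{8}$$

In every reachable state, $|V|\le C\tilde KA\log N\le Ce^L$.

Let $\tilde\gamma_b$ be $\gamma_b$ computed with effective lengths, so that $|\tilde\gamma_b-\gamma_b|\le C/L$. Windows updated together are disjoint. The expected change of the first sum in $V$ is therefore $\frac12\sum_b\tilde\gamma_b$. We divide the boundaries of an admissible state into three classes.

**1.** Call $b$ *exposed* if its window contains the cell of a crowded or displaced change. There are at most $2(\nu^{\rm cr}+\nu^{\rm di})$ exposed boundaries. Each has $\tilde\gamma_b\le5\log N$ by Lemma 5(c).

**2.** Let $b$ be free and unexposed. We show that its window is flat. Any change in the window is anchored at one of its ends. At most $w+1$ cells at that end have a different mean, contributing at most $B\kappa(w+1)\le\eta\sqrt W/2$ to $\|M(t)\|$. The segment at that end has length at least $W$.

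At the first end, this means $\ell\ge W$, so the contribution is at most $\eta\sqrt\ell$. At the last end, the contribution appears only for $t\ge n/2$. Since $\sqrt W\le n/\sqrt\ell$, it is then at most $\eta t/\sqrt\ell$. The window is thus flat, and Lemma 5(a) holds for $\tilde\gamma_b$ with a smaller constant.

**3.** Let $b=b_k$ be unexposed, so that $k$ is anchored. Except with probability $e^{-10L}$, it moves by at most $2w$. An adjacent settled segment then stays settled and contributes nothing. An adjacent unsettled segment, of length $\ell\ge W$, contributes at most $(C/L)(1+Aw_1/\ell)$ by (6).

Charge this amount to the free boundary at the other end of that segment. If that boundary is exposed, the charge is at most $C\log N$. If it is unexposed, the charge is at most a quarter of its gain $-\tilde\gamma$, by class 2. Each free boundary is charged at most twice.

Summing over the classes, and using Lemma 5(b) for the boundaries counted by $\nu^{\rm cl}$, we obtain

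$$\tfrac12\sum_b\tilde\gamma_b\le-c(m-K)-c\sqrt{C_2}\,L\log N\,\nu^{\rm cl}+C\log N\,(\nu^{\rm cr}+\nu^{\rm di})+e^{-8L}.$$

By Lemma 4, a displaced change attains $d_k\le w$ with probability at least $1/3$. An anchored change loses this property with probability at most $e^{-10L}$. Choose $C_3$ large enough to outweigh the term in $\nu^{\rm di}$. Since $\nu\le m-K+\nu^{\rm di}+\nu^{\rm cr}$, the next value $V'$ satisfies

$$\mathrm E[V'-V]\le-c\nu-c\sqrt{C_2}\,L\log N\,\nu^{\rm cl}+C\log N\,\nu^{\rm cr}+e^{-7L}. \tag{9}$$

### C.6 Completion of the Proof

Let a subscript $r$ denote a quantity after $r$ iterations. Let a bar denote its expectation restricted to the event that those $r$ iterations were regular. Since $|V|\le Ce^L$, the barred version of (9) bounds $\bar V_{r+1}-\bar V_r$, with error term $e^{-6L}$.

Fix $r_0<R$. The number of boundaries never increases, and it is at least $K$ in admissible states. Along regular iterations, both the number of deletions after time $r_0$ and $\nu_R^{\rm cl}$ are therefore at most $m_{r_0}-K$. Lemma 6 gives

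$$\sum_{r=r_0}^{R-1}\bar\nu_r^{\rm cr}\le CL\Big(\sum_{r=r_0}^{R-1}\bar\nu_r^{\rm cl}+\bar\nu_{r_0}\Big)+Re^{-7L}. \tag{10}$$

Sum the barred version of (9) and insert (10). For a large constant $C_2$, the terms in $\bar\nu^{\rm cl}$ have a nonpositive total. By (8) and monotonicity of $m$, we also have $\bar V_{r_0}-\bar V_R\le CA\log N\,\bar\nu_{r_0}$. Therefore

$$T_{r_0}:=\sum_{r=r_0}^{R-1}\bar\nu_r\le H_*\bar\nu_{r_0}+e^{-4L},\qquad H_*=CC_2L^4\log^2N .$$

Since $\bar\nu_r=T_r-T_{r+1}$, this says that

$$T_{r+1}-e^{-4L}\le(1-1/H_*)(T_r-e^{-4L}).$$

Now $T_0\le2\tilde KR=2e^L$, and $R-1\ge6H_*L$ when $C_0$ is large. Hence $\bar\nu_{R-1}=T_{R-1}\le e^{-3L}$.

With probability at least $1-e^{-3L}-Re^{-9L}\ge1-e^{-L}$, all iterations are regular and $\nu_{R-1}=0$. There are then exactly $K$ boundaries, each with $d_k\le w$, and the last regular iteration preserves this. Finally, $|\hat\tau_k-\tau_k|\le2R(w+1)\le C_0RL/\kappa^2$. $\square$

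## D PROOFS OF THEOREMS 3 AND 4

### D.1 Proof of Theorem 3(a)

Extend the data to a two-sided i.i.d. sequence. Call $i$ a *trap* if $y_i>10$ and all averages over intervals starting at $i+1$ or ending at $i-1$ lie in $[-3,3]$. By the reverse martingale maximal inequality, this has probability at least $(8/9)^2\Phi(-10)$.

Suppose a trap $\{i\}$ is a segment. Each neighbouring segment has mean in $[-3,3]$. The affine function $g_{\rm neighbour}-g_{\{i\}}$ is then at least $49-1>0$ at $y_i$, and at most $36-49<0$ on $[-3,3]$. So neither endpoint of $\{i\}$ ever moves. The ergodic theorem gives at least $cN$ traps with probability tending to one.

For the second claim, consider the event

$$\max_t\Big|N^{-1/2}\sum_{i\le t}y_i-100\min\{t/N,\,1-t/N\}\Big|\le1 .$$

Its probability is bounded below for large $N$, by Donsker's theorem and the full support of Wiener measure. On this event, suppose the boundary lies in $[0.4N,0.5N]$. Then $\sqrt N\theta_1\in[97,103]$ and $\sqrt N\theta_2\in[-104,-62]$, so (2) with $\mu=0$ gives $|a|\sqrt N\le25$.

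Thus $F(N\,\cdot)/\sqrt N$ is within one of a tent function with peak at $1/2$ and slopes of magnitude at least $75$. The new boundary lies in $[0.4N,0.6N]$. The case $[0.5N,0.6N]$ is the same with the two segments exchanged, and induction finishes the proof. $\square$

### D.2 Proof of Theorem 3(b)

The window has $n=S$ cells. Without the variance term, $a=v\theta_2+|\delta|/2$, so $\mathrm E|a|\le C/\sqrt\ell$. Put $\ell'=\min\{J,n-J\}$.

Condition on $X$, and suppose $a\ge0$; reflection handles $a<0$. Since $q_i\le1/2$, F1 gives $p_j^+\le(j+1)^{-1/2}$. Next, $1-q_i\le\frac12+\min\{\frac12,a\sqrt i\}$, and $p_j^-$ is decreasing. Evaluating its generating function at $z=j/(j+1)$ gives

$$(j+1)p_j^-\le C\sqrt{j+1}\,\sqrt{1+a^2j}.$$

For $k\le n/2$, summing $p_j^+p_{n-j}^-+p_{n-j}^+p_j^-$ over $j\le k$ yields at most $C\sqrt{k+1}\,(n^{-1/2}+|a|)$. Averaging over $X$,

$$\mathrm P(\ell'\le k)\le C\sqrt{(k+1)/\ell}.$$

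Hence $(\ell/(\ell'+1))^\alpha$ is uniformly integrable for $0<\alpha\le1/4$.

Let $\ell\to\infty$ and $n/\ell\to\infty$. Then $a\sqrt\ell\Rightarrow|Z|/2$, and $J/\ell$ is tight by F3. The argmax theorem gives $\ell'/\ell\Rightarrow4\Xi/Z^2$. Here $\Xi$ is independent of $Z$ and is the maximizer on $[0,\infty)$ of a standard Brownian motion with drift $-1$. The Brownian limit of F1 gives

$$\mathrm Ee^{-s\Xi}=\exp\Big\{-\int_0^\infty(1-e^{-st})\,\Phi(-\sqrt t)\,\frac{dt}t\Big\}=\frac2{1+\sqrt{1+2s}}=\int_0^1\frac{du}{\sqrt{1+2su}} .$$

So $\Xi$ is distributed as the product of independent uniform and $\chi_1^2$ variables. Consequently,

$$\mathrm E\log(4\Xi/Z^2)=\log4-1>0,$$

and $\mathrm E(4\Xi/Z^2)^{-\alpha}<1$ for some small $\alpha>0$.

There is therefore a constant $\ell_*$ such that $\mathrm E(\ell'+1)^{-\alpha}\le(\ell+1)^{-\alpha}$ whenever $\ell_*\le\ell\le S/\ell_*$. For $\ell>S/\ell_*$, the left side is at most $CS^{-\alpha}$. Stop the chain when $\ell$ first falls below $\ell_*$. After $R$ iterations, the stopped value of $(\ell+1)^{-\alpha}$ has mean at most $CRS^{-\alpha}$. Deletion requires stopping, so Markov's inequality proves the claim. $\square$

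### D.3 Proof of Theorem 4

For a state with $m$ boundaries, put

$$V_0=A_0m+\sum_k\log(1+\ell_k)-\log(1+S),$$

where $A_0\ge1$ is a constant. Then $m\le V_0\le Cm\log N$.

Every window is flat. If $\ell\ge\ell_0$, an update lowers $V_0$ by at least $1/80$ in expectation, by Lemma 2 and Jensen's inequality. If $\ell<\ell_0$, the logarithmic terms increase by at most $C$ in expectation, while Lemma 3(a) gives a deletion with probability at least $c$. For large $A_0$, the expected decrease is again at least $1/80$.

Each boundary is updated with probability $1/2$, so

$$\mathrm EV_0'\le V_0-m/160\le(1-c/\log N)\,V_0 .$$

Iterating this bound $R$ times and applying Markov's inequality completes the proof. $\square$
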